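\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Partially observable Markov games]
{Partially Observable Discounted Markov Games with General Utility: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bhabak and Saha on the value, the
Shapley equation and optimal policies of partially observable zero-sum Markov
games, for finite and infinite horizons. The players share their observations,
the action sets are compact and vary continuously, the reward is positive,
bounded and continuous, and the transition density is continuous. The utility is
continuous and increasing, but need not be concave or convex. The proof uses
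linearity of the payoff in the belief and needs no continuity of the filter. The
value is continuous on all beliefs if the utility is bounded. For unbounded
utilities this is false, and continuity holds on beliefs with a common bound on
the accumulated reward.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a zero-sum game in discrete time whose state has a public
component and a hidden one. Player 1 maximizes, and player 2 minimizes, the
expected utility of the total discounted reward. Under compactness and
continuity conditions (Assumption \ref{ass} below), Bhabak and Saha
\cite[Theorems 2--4]{BS} showed that the game has a value, that the value solves
a Shapley equation on a space of beliefs, and that both players have optimal
policies. For the infinite horizon they take the utility to be concave or
convex. We give a simpler proof, which covers every continuous increasing
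utility.

Markov decision processes with a general utility were studied by B\"auerle and
Rieder under complete observation in \cite{BR14} and under partial observation
in \cite{BR17a}. For games, see \cite{BR17b} for the exponential utility with
complete observation and \cite{GMS} for the risk-neutral criterion with partial
observation. The works closest to ours are \cite{BR17a} and \cite{BS}. They first
identify the conditional law of the hidden state and the accumulated reward.
They then solve a completely observable problem with this law in its state, and
transfer the solution back. This requires the dynamic programming operator to
preserve continuity or semicontinuity. That step is not written out in
\cite{BS}. In \cite{BR17a} it is based on continuity of the Bayes update, which
the assumptions do not in fact imply (Remark \ref{rem:phi}). The general tool
for such a step is the weak Feller property of the filter \cite{FKZ,KSY}.
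Finally, both papers treat concave and convex utilities separately, by bounds on
derivatives.

Our proof rests on one formula, \eqref{key}: the payoff at the updated belief,
multiplied by the denominator of Bayes' rule, is an integral against the old
belief. Integrating this formula gives a recursion for arbitrary
history-dependent policies. We can therefore verify optimality in the original
game, without identifying conditional laws or comparing two games. Subtracting
two copies of the formula gives an estimate that is uniform in the policies, and
so passes to the value. This replaces the continuity theory of the filter. The
infinite horizon then needs only uniform continuity of the utility on bounded
intervals.

The state space, the updating operator, the iteration of saddle inequalities and
the upper and lower approximations all come from \cite{BR17a,BS}. Cancelling the
Bayes denominator against a linear function is an old device \cite{As,SS}, also
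used in \cite{BR17a}. Deducing regularity of a value from linearity in the prior
is likewise familiar \cite{MSZ,KY}. Here we apply the latter idea to the
expected value after one transition, jointly in the state and the actions. From
the literature we use only textbook measure theory and the minimax, maximum and
selection theorems.

One assertion of \cite{BS} has to be amended. It says that the value is weakly
continuous on the whole belief space. We prove this for bounded utilities and
show that it fails for every unbounded one (Remark \ref{rem:cont}). For all
utilities we prove continuity on each set of beliefs with a common bound on the
accumulated reward.

Section 2 sets up the game. Section 3 contains three lemmas and the finite
horizon theorem, and Section 4 derives the infinite horizon theorem.

\section{Zero-Sum Game Model}

The data of the game are
\[
(X,Y,A,B,\{A(x),B(x):x\in X\},C,Q),
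\]
together with a discount factor $\beta\in(0,1)$ and the law $Q_0$ of the initial
hidden state, all known to both players.
\begin{itemize}
\item $X$ and $Y$ are the Borel spaces of observed and hidden states.
\item $A$ and $B$ are Borel spaces of actions. At $x\in X$ the players may use
the nonempty sets $A(x)\subset A$ and $B(x)\subset B$. We put
$\mathbb K=\{(x,a,b):a\in A(x),\,b\in B(x)\}$.
\item $C(x,y,a,b)$, defined for $(x,a,b)\in\mathbb K$ and $y\in Y$, is the amount
paid by player 2 to player 1.
\item The transition law is
\[
Q(dx',dy'|x,y,a,b)=q(x',y'|x,y,a,b)\,\lambda(dx')\,\nu(dy'),
\]
where $\lambda$ and $\nu$ are $\sigma$-finite measures.
\end{itemize}
At stage $k$ both players know the history
\[
h_k=(x_0,a_0,b_0,\dots,x_{k-1},a_{k-1},b_{k-1},x_k)\in
\mathcal H_k:=\mathbb K^k\times X.
\]
They choose $a_k$ and $b_k$ independently, the unobserved payment
$C(x_k,y_k,a_k,b_k)$ is made, and the next state is drawn from
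$Q(\cdot|x_k,y_k,a_k,b_k)$. We write $P(S)$ for the probability measures on a
Borel space $S$, with the weak topology.

\begin{definition}\label{def:pol}
A \emph{policy} of player 1 is a sequence $\pi=(f_0,f_1,\dots)$ of Borel maps
$f_k:\mathcal H_k\to P(A)$ with $f_k(h_k)\in P(A(x_k))$. A policy
$\sigma=(g_0,g_1,\dots)$ of player 2 is defined in the same way with $B$ in
place of $A$.
\end{definition}

\section{Finite Horizon Problem}

Two policies and an initial state $(x,y)$ determine, by the Ionescu Tulcea
theorem, the law $\mathbb P^{\pi\sigma}_{xy}$ of the process
$(X_k,Y_k,A_k,B_k)_{k\ge0}$. Put $c_k=C(X_k,Y_k,A_k,B_k)$. Given a continuous,
strictly increasing utility $U:\mathbb R_+\to\mathbb R$, the payoff of the $N$
stage game is
\begin{equation}\label{J}
J_{N\pi\sigma}(x)=\int_Y\mathbb E^{\pi\sigma}_{xy}
\Big[U\Big(\sum_{k<N}\beta^kc_k\Big)\Big]Q_0(dy).
\end{equation}

\begin{definition}\label{def:val}
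The game has \emph{value} $J_N$ and \emph{optimal policies} $\pi^*,\sigma^*$ if
\[
J_{N\pi\sigma^*}(x)\le J_N(x)\le J_{N\pi^*\sigma}(x)
\quad\text{for all }\pi,\ \sigma\text{ and }x.
\]
In that case $J_N=\sup_\pi\inf_\sigma J_{N\pi\sigma}
=\inf_\sigma\sup_\pi J_{N\pi\sigma}$.
\end{definition}

From now on we impose the conditions of \cite{BS}, except that $q$ need not be
bounded.

\begin{assumption}\label{ass}\mbox{}
\begin{itemize}
\item[(i)] The correspondences $x\mapsto A(x)$ and $x\mapsto B(x)$ are
continuous and have compact values.
\item[(ii)] $C$ is continuous.
\item[(iii)] $q$ is continuous.
\item[(iv)] $0<\underline c\le C\le\bar c$ for some constants
$\underline c,\bar c$.
\end{itemize}
\end{assumption}

Let $P_b(Y\times\mathbb R_+)$ consist of those $\mu\in P(Y\times\mathbb R_+)$
whose second marginal has bounded support, and let
\[
E=X\times P_b(Y\times\mathbb R_+)\times(0,1].
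\]
In a point $e=(x,\mu,z)$ of $E$, the measure $\mu$ is a belief about the hidden
state $y$ and the accumulated reward $s$, and $z$ is the current discount. The
original game starts at $(x,\mu_0,1)$, where $\mu_0$ is the product of $Q_0$ and
the unit mass at $0$.

Put $M=\bar c/(1-\beta)$. It costs nothing to allow a terminal payment
$t\in[0,M]$, and this will be useful in Section 4. For $n\ge0$ let
$R_n^t=\sum_{k<n}\beta^kc_k+\beta^nt$, so that $0\le R_n^t\le M$, and set
\[
V^t_{n\pi\sigma}(e)=\int\mathbb E^{\pi\sigma}_{xy}\big[U(s+zR^t_n)\big]\mu(dy,ds),
\qquad V_n^t=\inf_\sigma\sup_\pi V^t_{n\pi\sigma}.
\]
We omit the superscript when $t=0$. Thus
\[
J_{N\pi\sigma}(x)=V_{N\pi\sigma}(x,\mu_0,1),\qquad
V_0^t(e)=\int U(s+zt)\,\mu(dy,ds).
\]

The space $E$ is the increasing union of the closed sets
\[
E_K=\{(x,\mu,z)\in E:\ s+zM\le K\ \ \mu\text{-a.s.}\},\qquad 0<K<\infty.
\]
\emph{If $U$ is bounded, we also allow $K=\infty$, with $E_\infty=E$.} For every
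allowed $K$, the utility is bounded and uniformly continuous on
$\{u\in\mathbb R_+:u\le K\}$. Let $\|U\|_K$ be its supremum norm there and
$\omega_K$ its modulus of continuity. Put
\[
D_K=\{(e,a,b):e\in E_K,\ (x,a,b)\in\mathbb K\}.
\]
Let $\mathcal C(E)$ be the class of functions $v\ge V_0$ whose restriction to
each $E_K$ is continuous. For bounded $U$ this is the class used in \cite{BS}.

We next recall the updating operator. Given $e$, admissible actions $a,b$ and
$x'\in X$, define a measure $\rho$ on $Y\times\mathbb R_+$ by
\[
\int\varphi\,d\rho=\iint\varphi\big(y',s+zC(x,y,a,b)\big)\,
q(x',y'|x,y,a,b)\,\nu(dy')\,\mu(dy,ds).
\]
Its total mass $m(x')=m(x'|e,a,b)$ is a probability density with respect to
$\lambda$. Set $\Phi(x,a,b,x',\mu,z)=\rho/m(x')$ if $0<m(x')<\infty$, and
$\Phi=\mu_0$ otherwise. The \emph{successor} of $e$ is
\[
e'=\big(x',\Phi(x,a,b,x',\mu,z),\beta z\big).
\]
By Fubini's theorem, $m(x')$ and $e'$ are Borel functions of $(e,a,b,x')$. Since
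$\bar c+\beta M=M$, we have $e'\in E_K$ whenever $e\in E_K$.

The payoff is linear in the belief, so the denominator of $\Phi$ cancels. For
all policies $\pi,\sigma$, and whenever $m(x')<\infty$,
\begin{multline}\label{key}
m(x')\,V^t_{n\pi\sigma}(e')=\iint\mathbb E^{\pi\sigma}_{x'y'}
\big[U\big(s+zC(x,y,a,b)+\beta zR^t_n\big)\big]\\
\times q(x',y'|x,y,a,b)\,\nu(dy')\,\mu(dy,ds).
\end{multline}
Both sides vanish if $m(x')=0$.

Let $F_1$ be the set of Borel maps $\gamma:E\to P(A)$ with
$\gamma(e)\in P(A(x))$, and let $F_2$ be the corresponding set for player 2. A
\emph{Markov policy} of player 1 is a sequence $\pi=(\gamma_0,\gamma_1,\dots)$
in $F_1$. From $e=(x,\mu,z)$ it is played as the policy
$f_k(h_k)=\gamma_k(e_k)$, where $e_0=(x_0,\mu,z)$ and $e_{k+1}$ is the successor
of $e_k$ under $(a_k,b_k,x_{k+1})$. This gives a meaning to
$V^t_{n\pi\sigma}(e)$, and the same convention applies to player 2. When
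$(\mu,z)=(\mu_0,1)$ we write $e_k=(x_k,\mu_k(\cdot|h_k),\beta^k)$.

For a Borel function $v$ that is bounded on each $E_K$, define
\begin{align*}
\tilde Qv(e,a,b)&=\int_Xv(e')\,m(x')\,\lambda(dx'),\\
Lv(e,\zeta,\eta)&=\iint\tilde Qv(e,a,b)\,\zeta(da)\,\eta(db),\\
T_{\gamma\delta}v(e)&=Lv(e,\gamma(e),\delta(e)),\qquad
Tv(e)=\inf_\eta\sup_\zeta Lv(e,\zeta,\eta),
\end{align*}
where $\zeta\in P(A(x))$, $\eta\in P(B(x))$ and $(\gamma,\delta)\in F_1\times F_2$.
These operators are monotone, and they do not increase uniform distances over
$E_K$. We call $(\gamma,\delta)$ a \emph{saddle pair} for $v$ if
\[
Lv(e,\zeta,\delta(e))\le Tv(e)\le Lv(e,\gamma(e),\eta)
\quad\text{for all }e,\zeta,\eta.
\]
The middle term then equals $T_{\gamma\delta}v(e)$.

Fix $t$. A Markov policy $\pi$ \emph{guarantees $v$ in $n$ stages} if
$V^t_{n\pi\sigma}\ge v$ for every policy $\sigma$ of Definition \ref{def:pol}.
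Likewise, a Markov policy $\sigma$ guarantees $v$ if $V^t_{n\pi\sigma}\le v$ for
every policy $\pi$.

The first lemma comes from integrating \eqref{key}.

\begin{lemma}\label{lem:step}\mbox{}
\begin{itemize}
\item[(a)] For policies $\pi,\sigma$, let $\pi'=(f_{k+1}(x,a,b,\cdot))_{k\ge0}$
and $\sigma'=(g_{k+1}(x,a,b,\cdot))_{k\ge0}$. Then
\[
V^t_{n+1,\pi\sigma}(e)=\iint\tilde QV^t_{n\pi'\sigma'}(e,a,b)\,
f_0(x)(da)\,g_0(x)(db).
\]
For a Markov policy $\pi=(\gamma_0,\gamma_1,\dots)$ this holds with
$f_0(x)=\gamma_0(e)$ and $\pi'=(\gamma_1,\gamma_2,\dots)$, and similarly for
$\sigma$.
\item[(b)] Let $(\gamma,\delta)$ be a saddle pair for $v$. If a Markov policy
$\pi$ guarantees $v$ in $n$ stages, then $(\gamma,\pi)$ guarantees $Tv$ in $n+1$
stages. The same holds for player 2, with $(\delta,\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first actions have law $f_0(x)\otimes g_0(x)$, whatever $(y,s)$ is.
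Given $(A_0,B_0,X_1,Y_1)=(a,b,x',y')$, the variable $R^t_{n+1}$ is distributed as
$C(x,y,a,b)+\beta R^t_n$ under $\mathbb P^{\pi'\sigma'}_{x'y'}$. So the claim is
\eqref{key} for $\pi',\sigma'$, integrated against
$\lambda(dx')f_0(x)(da)g_0(x)(db)$. A Markov policy played from $e$ continues
after $(a,b,x')$ as its tail played from $e'$.

(b) For every $\sigma$, part (a) gives
\[
V^t_{n+1,(\gamma,\pi)\sigma}(e)\ge Lv(e,\gamma(e),g_0(x))\ge Tv(e).
\]
The argument for player 2 is symmetric.
\end{proof}

The second lemma comes from subtracting two copies of \eqref{key}.

\begin{lemma}\label{lem:cont}
If $V^t_n$ is Borel, then $\tilde QV^t_n$ is bounded and continuous on each
$D_K$.
\end{lemma}

\begin{proof}
It is bounded by $\|U\|_K$. Let $(e_j,a_j,b_j)\to(e,a,b)$ in $D_K$, with
$e_j=(x_j,\mu^j,z_j)$. By Skorokhod's representation theorem
\cite[Theorem 6.7]{Bi}, there are random pairs $(y_j,s_j)$ of law $\mu^j$ that
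converge almost surely to a pair $(y,s)$ of law $\mu$. Write $\mathsf E$ for
expectation over these pairs, and put
\[
p_j=q(\cdot,\cdot|x_j,y_j,a_j,b_j),\qquad u_j=s_j+z_jC(x_j,y_j,a_j,b_j).
\]
Define $p$ and $u$ in the same way without the index. Almost surely,
\[
\Delta_j:=|u_j-u|+M|z_j-z|\to0,\qquad
\|p_j-p\|_{L^1(\lambda\otimes\nu)}\to0.
\]
The second limit is Scheff\'e's lemma, since $p_j\to p$ pointwise and all of
these are probability densities.

Fix $x'$ such that $m(x')$ and $m_j(x'):=m(x'|e_j,a_j,b_j)$ are finite, and let
$e'$ and $e_j'$ be the two successors. For any policies $\pi,\sigma$, formula
\eqref{key} reads
\[
m_j(x')V^t_{n\pi\sigma}(e_j')=\mathsf E\int
\mathbb E^{\pi\sigma}_{x'y'}\big[U(u_j+\beta z_jR^t_n)\big]\,p_j(x',y')\,\nu(dy'),
\]
and likewise without the index. The law $\mathbb P^{\pi\sigma}_{x'y'}$ is the
same in both formulas. The two arguments of $U$ are at most $K$ and differ by at
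most $\Delta_j$. Hence
\begin{multline*}
\big|m_j(x')V^t_{n\pi\sigma}(e_j')-m(x')V^t_{n\pi\sigma}(e')\big|\\
\le\mathsf E\int\big(\|U\|_K\,|p_j-p|+\omega_K(\Delta_j)\,p\big)(x',y')\,\nu(dy').
\end{multline*}
The right side does not involve $\pi$ or $\sigma$, and the factors $m_j(x')$ and
$m(x')$ are nonnegative. Taking $\inf_\sigma\sup_\pi$ of each term therefore
gives the same inequality with $V_n^t$ in place of $V^t_{n\pi\sigma}$. Integrate
it over $x'$:
\[
\big|\tilde QV^t_n(e_j,a_j,b_j)-\tilde QV^t_n(e,a,b)\big|
\le\mathsf E\big[\|U\|_K\|p_j-p\|_{L^1}+\omega_K(\Delta_j)\big].
\]
This tends to $0$ by bounded convergence.
\end{proof}

The last lemma is a standard fact about one-shot games with a parameter. It uses
three classical theorems, in the following forms.
\begin{itemize}
\item A continuous biaffine function on a product of two compact convex sets has
a saddle point \cite{Fan}.
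\item If a continuous function is maximized over a continuous correspondence
with nonempty compact values, then the maximum is continuous, and the maximizers
form an upper semicontinuous correspondence with nonempty compact values (Berge;
see \cite[Theorem 17.31]{AB}).
\item An upper semicontinuous correspondence with nonempty compact values,
between separable metric spaces, has a Borel selector (Kuratowski and
Ryll-Nardzewski; see \cite[Theorem 18.13]{AB}).
\end{itemize}

\begin{lemma}\label{lem:sel}
If $\tilde Qv$ is bounded and continuous on each $D_K$, then $Tv$ is continuous
on each $E_K$, and $v$ has a saddle pair.
\end{lemma}

\begin{proof}
The sets $P(A(x))$ and $P(B(x))$ are compact and convex. They vary continuously
with $x$ \cite{HV}: moving mass to a nearest point shows that the Hausdorff
distance between $P(A(x))$ and $P(A(\hat x))$, in the Prokhorov metric, is at
most that between $A(x)$ and $A(\hat x)$. Products of weakly convergent measures
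converge weakly, so $Lv$ is jointly continuous in $(e,\zeta,\eta)$ for
$e\in E_K$. It is biaffine in $(\zeta,\eta)$, and so has a saddle point for each
$e$.

Berge's theorem shows first that $\min_\eta Lv$ and $\max_\zeta Lv$ are
continuous. Applied again, it shows that $Tv$ is continuous on $E_K$ and that
the maximizers of the former function and the minimizers of the latter form
upper semicontinuous correspondences. Borel selectors of these two
correspondences form a saddle pair on $E_K$. For $K=1,2,\dots$, use this pair on
$E_K\setminus E_{K-1}$, with $E_0=\emptyset$.
\end{proof}

The case $t=0$ of the next theorem is \cite[Theorem 2]{BS}, with
$\mathcal C(E)$ as defined above.

\begin{theorem}\label{thm:fin}
Let Assumption \ref{ass} hold, and let $t\in[0,M]$ and $n\ge1$.
\begin{itemize}
\item[(a)] For Markov policies $\pi=(\gamma_0,\gamma_1,\dots)$ and
$\sigma=(\delta_0,\delta_1,\dots)$,
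\[
V^t_{n\pi\sigma}=T_{\gamma_0\delta_0}\cdots T_{\gamma_{n-1}\delta_{n-1}}V^t_0.
\]
\item[(b)] $V^t_n\in\mathcal C(E)$ and $V^t_n=TV^t_{n-1}$.
\item[(c)] $V^t_{n-1}$ has a saddle pair $(\gamma_n^*,\delta_n^*)$. The Markov
policies $(\gamma_n^*,\dots,\gamma_1^*)$ and $(\delta_n^*,\dots,\delta_1^*)$ both
guarantee $V^t_n$ in $n$ stages. In particular, with $t=0$, the $N$ stage game
has value $V_N(x,\mu_0,1)$, and
\[
f_k^*(h_k)=\gamma^*_{N-k}(x_k,\mu_k(\cdot|h_k),\beta^k),\quad
g_k^*(h_k)=\delta^*_{N-k}(x_k,\mu_k(\cdot|h_k),\beta^k),
\]
for $0\le k<N$, are optimal policies.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Iterate Lemma \ref{lem:step}(a).

(b and c) The function $V_0^t$ is Borel, and both players guarantee it in $0$
stages. Suppose that $V^t_{n-1}$ is Borel and that the stated policies guarantee
it in $n-1$ stages. By Lemmas \ref{lem:cont} and \ref{lem:sel}, $V^t_{n-1}$ has
a saddle pair, and $TV^t_{n-1}$ is continuous on each $E_K$, hence Borel. By
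Lemma \ref{lem:step}(b), both stated policies guarantee $TV^t_{n-1}$ in $n$
stages. Therefore
\[
V_n^t\le TV^t_{n-1}\le\sup_\pi\inf_\sigma V^t_{n\pi\sigma}\le V_n^t,
\]
which completes the induction. Finally, $V_n^t\ge V_0$ because $R_n^t\ge0$.
\end{proof}

\section{Infinite Horizon Problem}

We now take $N=\infty$ in \eqref{J} and in Definition \ref{def:val}. With
$R_\infty=\sum_{k\ge0}\beta^kc_k$, put
\[
V_{\infty\pi\sigma}(e)=\int\mathbb E^{\pi\sigma}_{xy}\big[U(s+zR_\infty)\big]\mu(dy,ds),
\qquad V_\infty=\inf_\sigma\sup_\pi V_{\infty\pi\sigma}.
\]
The lower and upper bounds of \cite{BS} are two of our terminal functions:
\[
\underline a=V_0^{\underline c/(1-\beta)},\qquad\bar a=V_0^M.
\]
The following theorem covers both \cite[Theorem 3]{BS} (concave $U$) and
\cite[Theorem 4]{BS} (convex $U$).

\begin{theorem}\label{thm:inf}
Let Assumption \ref{ass} hold, and let $U$ be continuous and strictly
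increasing.
\begin{itemize}
\item[(a)] $V_\infty$ belongs to $\mathcal C(E)$, and it is the unique Borel
solution of $v=Tv$ with $\underline a\le v\le\bar a$. Moreover,
\[
T^nV_0\uparrow V_\infty,\qquad T^n\underline a\uparrow V_\infty,\qquad
T^n\bar a\downarrow V_\infty,
\]
in each case with error at most $\omega_K(\beta^nM)$ on $E_K$.
\item[(b)] $V_\infty$ has a saddle pair $(\gamma^*,\delta^*)$, so that
\[
T_{\gamma\delta^*}V_\infty\le T_{\gamma^*\delta^*}V_\infty\le
T_{\gamma^*\delta}V_\infty\quad\text{for all }(\gamma,\delta)\in F_1\times F_2.
\]
The infinite horizon game has value $V_\infty(x,\mu_0,1)$, and
\[
f_k^*(h_k)=\gamma^*(x_k,\mu_k(\cdot|h_k),\beta^k),\quad
g_k^*(h_k)=\delta^*(x_k,\mu_k(\cdot|h_k),\beta^k),
\]
for $k\ge0$, are optimal policies.
\end{itemize}
\end{theorem}

\begin{proof}
(a) On every play, $|R_n^t-R_\infty|\le\beta^nM$. Hence, for all $\pi$, $\sigma$
and $t$,
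\begin{equation}\label{tail}
|V^t_{n\pi\sigma}-V_{\infty\pi\sigma}|\le\omega_K(\beta^nM)\quad\text{on }E_K.
\end{equation}
Taking $\inf_\sigma\sup_\pi$ shows that $V_n^t\to V_\infty$ uniformly on $E_K$,
with the same bound. By Theorem \ref{thm:fin}, $V_n^t=T^nV_0^t$. Since
\[
R^t_{n+1}-R^t_n=\beta^n\big(c_n-(1-\beta)t\big),
\]
the convergence is increasing for $t=0$ and $t=\underline c/(1-\beta)$, and
decreasing for $t=M$. This gives the three limits, and also
$V_0\le\underline a\le V_\infty\le\bar a$.

Uniform convergence on each $E_K$ shows that $V_\infty\in\mathcal C(E)$, and it
turns $V_{n+1}=TV_n$ into $V_\infty=TV_\infty$. Any Borel fixed point $v$ with
$\underline a\le v\le\bar a$ satisfies $T^n\underline a\le v\le T^n\bar a$ for all
$n$, and so equals $V_\infty$.

(b) On each $D_K$ the function $\tilde QV_\infty$ is the uniform limit of the
bounded continuous functions $\tilde QV_n$. Lemma \ref{lem:sel} therefore gives
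a saddle pair $(\gamma^*,\delta^*)$. Let $\pi^*=(\gamma^*,\gamma^*,\dots)$ and
$\sigma^*=(\delta^*,\delta^*,\dots)$.

The inequalities $V_0^0\le V_\infty\le V_0^M$ say that, in $0$ stages, $\sigma^*$
guarantees $V_\infty$ when $t=0$, and $\pi^*$ guarantees $V_\infty$ when $t=M$.
Since $TV_\infty=V_\infty$, Lemma \ref{lem:step}(b) extends both statements to
every number of stages:
\[
V^0_{n\pi\sigma^*}\le V_\infty\le V^M_{n\pi^*\sigma}
\quad\text{for all }n,\ \pi\text{ and }\sigma.
\]
Letting $n\to\infty$ and using \eqref{tail}, we get
$V_{\infty\pi\sigma^*}\le V_\infty\le V_{\infty\pi^*\sigma}$. At the point
$(x,\mu_0,1)$ this is the assertion.
\end{proof}

We close with two examples concerning continuity.

\begin{remark}\label{rem:cont}
If $U$ is unbounded, then no real function $v\ge V_0$ is continuous on all of
$E$. To see this, fix $x,y,z$, choose $s_j$ with $U(s_j)\ge j^2$, and let
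$\mu^j$ put mass $1-1/j$ at $(y,0)$ and mass $1/j$ at $(y,s_j)$. Then $\mu^j$
converges weakly to the unit mass at $(y,0)$, while $V_0(x,\mu^j,z)\to\infty$.
So the class $\mathcal C(E)$, read literally as in \cite{BS}, is empty for
unbounded $U$, and in particular for convex $U$. Theorems \ref{thm:fin} and
\ref{thm:inf} give continuity on all of $E$ in exactly the cases where it is
true.
\end{remark}

\begin{remark}\label{rem:phi}
The operator $\Phi$ can be discontinuous, even if $q$ is bounded and $m$ is
bounded away from $0$. Take $X=[0,1]$ with Lebesgue measure and
$Y=\{0,1,2,\dots\}$ with counting measure, and let $q$ depend only on $(x',y')$.
Put $q(x',0)=1/2$. For $j\ge1$, let $q(\cdot,j)$ be the tent function of height
$1$ with base $[2^{-j},2^{1-j}]$. This is a bounded continuous probability
density. The mass that $\Phi$ gives to $\{0\}\times\mathbb R_+$ is $1$ at
$x'=0$, but it is $1/3$ at the peaks of the tents, which tend to $0$. Lemma
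\ref{lem:cont} is unaffected, since it never divides by $m$.
\end{remark}

\end{document}
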